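# Force measurement from one coordinate, with and without the Smoluchowski–Kramers approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what one observed coordinate of a Langevin system reveals about the force when the other $m$ coordinates are hidden. Friction and noise intensity are known constants. For a known positive mass and every $m$, the law of the continuously observed coordinate determines its joint law with the force acting on it. This holds for $C^1$ Lipschitz forces whose dependence on the hidden coordinates averages out over large displacements, and for initial states with all exponential moments. For the Smoluchowski–Kramers limit, in equilibrium with a real analytic potential bounded below, there is a sharp threshold. If $m\le3$, samples at any fixed time step determine the potential up to rigid motions and decoupled coordinates, and a least square estimator is consistent on compact families. For every $m\ge4$, we construct two potentials with different force statistics that are distinguishable at every positive mass and indistinguishable at zero mass.

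## 1. Introduction

We ask whether the force in a noisy Newtonian system can be measured when only one coordinate is recorded. For a light particle, one usually replaces the second order equation by its first order Smoluchowski–Kramers approximation [8, 15]. He, Duan and Cheng [12] used this replacement to estimate a force parameter without observing the velocity. Their estimator needs every position coordinate, and identifiability is one of their assumptions. In the experiment that motivates them [19], only the height of the particle is recorded. If the height is coupled to unrecorded coordinates, the force on it is a hidden random process, which has to be separated from the thermal noise.

Browning et al. [3] analyse identifiability for partially observed linear equations and for a class of nearly linear planar ones, and note the lack of general tools. Delay embedding [18] and its proposed stochastic versions [9] rest on genericity or nondegeneracy conditions. Albeverio and Marinelli [1] recover a drift from transition probabilities known in part of space, and Assaad [2] studies reconstruction from polynomial observables of Gaussian processes. These works do not decide whether one given coordinate determines an arbitrary nonlinear force, or whether the answer survives the small mass limit.

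In this paper we prove the following results. None of them assumes genericity.

- With positive mass, a continuous record determines the joint law of the observed coordinate and the force on it, for any number of hidden coordinates (Theorem 3.3). The force need not be conservative or analytic. We require the Lipschitz, moment and averaging conditions A1 and A2 below.
- With zero mass and at most three hidden coordinates, a discrete equilibrium record determines an analytic potential, up to rigid motions of the hidden coordinates and decoupled terms (Theorem 4.9). On compact families this gives an estimator that is consistent as the mass tends to zero and the sample grows, with no relation between the two (Theorem 5.2).
- The number three is sharp. With four or more hidden coordinates, the Smoluchowski–Kramers approximation can erase information about the force that is present at every positive mass (Theorem 6.2).

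Several ideas come from elsewhere. Section 3 combines Clark's pathwise likelihood [6] with rapid oscillations in the manner of Kapitza [13]. Section 4 starts from an intertwining operator, as in finite dimensional realization theory [5], and uses commutators as in the estimation algebra of filtering [4]. Its geometric steps are local versions of results of Wang [20] and of Gromoll and Grove [11]. The example adapts the transplantation method of spectral geometry [10, 14].

## 2. Settings and assumptions

Write $x=(y,z)\in\mathbb R\times\mathbb R^m$, where $y$ is observed and $z$ is hidden. We choose units in which the friction coefficient is $1$ and the noise intensity is $\sqrt2$. The Newton equation with mass $\mu>0$ is
$$\mu\ddot x^\mu(t)=b(x^\mu(t))-\dot x^\mu(t)+\sqrt2\,\dot W_t,\tag{2.1}$$
where $W$ is a standard Brownian motion in $\mathbb R^{1+m}$, independent of the initial state. Its Smoluchowski–Kramers approximation is
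$$\dot x(t)=b(x(t))+\sqrt2\,\dot W_t.\tag{2.2}$$
Let $f(y,z)$ be the first component of $b$, that is, the force on the observed coordinate. A prime always refers to a second system, never to a derivative.

Each result uses some of the following assumptions.

- **A1.** The force $b$ is $C^1$ and globally Lipschitz, and the initial position and velocity have exponential moments of every order.
- **A2.** For every $z$,
$$\lim_{a\to\infty}\frac1a\int_0^a\big(f(c,z)-f(c,0)\big)\,dc=0.$$
- **A3.** We have $b=-\nabla V$, where $V$ is real analytic on $\mathbb R^{1+m}$, bounded below, and $\int e^{-V}dx=1$. The initial position has density $e^{-V}$. In (2.1), the initial velocity is independent of it and has law $N(0,\mu^{-1}I)$.
- **A4.** The parameter space $\Theta$ is a compact metric space. Each $V_\vartheta$, $\vartheta\in\Theta$, satisfies A3, and $\vartheta\mapsto V_\vartheta$ is continuous into $C^1_{\rm loc}(\mathbb R^{1+m})$.

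For a conservative force, A2 holds whenever $\nabla_zV$ is bounded in $y$, locally uniformly in $z$. This covers separate traps for $y$ and $z$ together with any interaction of bounded gradient.

Under A3, both equations have global stationary solutions. For (2.1), the energy prevents explosion. For (2.2), the symmetrizing measure is finite, so the diffusion is recurrent.

**Definition 2.1.** Consider the splittings $V=V_1(y,\zeta)+V_2(\xi)$, where $z=(\zeta,\xi)$ are Cartesian coordinates. There is one with smallest $(y,\zeta)$-space, namely the smallest subspace that contains the $y$-axis and is invariant under all Hessians of $V$. We call this $V_1$ the *coupled part* of $V$. We write $V\simeq V'$ if the coupled parts agree up to a rigid motion of $\zeta$ and an additive constant. Rigid motions include reflections.

If $V\simeq V'$, then the stationary processes $(y,f(y,z))$ have the same law, at every mass. Thus $\simeq$ describes the unavoidable ambiguity.

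Suppose that we observe $Y_k=y^\mu(k\tau)$, $1\le k\le n$, from (2.1) with true parameter $\vartheta^0$ and a fixed step $\tau>0$. Enumerate as $g_j:\mathbb R^{l_j}\to[-1,1]$ the sines and cosines of all linear forms with rational coefficients in finitely many variables. Let $M_j(\vartheta)$ be the expectation of $g_j(y(\tau),\dots,y(l_j\tau))$ under the first order equation (2.2). Define the objective function
$$F_n^\mu(\vartheta)=\sum_{j\ge1}2^{-j}\big(\widehat M_j-M_j(\vartheta)\big)^2,\qquad \widehat M_j=\frac1n\sum_{k=0}^{n-l_j}g_j(Y_{k+1},\dots,Y_{k+l_j}),\tag{2.3}$$
and let $\vartheta_n^\mu$ be a measurable minimizer. Its consistency depends on what the law of $y$ determines, so we settle that question first.

## 3. Identifiability with positive mass

Fix $\mu>0$ and $T>0$, and omit the superscript $\mu$. In this section, two systems (2.1) satisfy A1 and have the same law of $(y(t))_{t\le T}$. Their hidden dimensions and initial laws may differ.

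We condition on $(y(0),\dot y(0))=(y_0,v_0)$, and write $\mathbf E$ for the conditional expectation over the hidden initial state and the hidden noise. Let $\mathcal Y$ be the set of $C^1$ paths on $[0,T]$ with these initial data. For $\eta\in\mathcal Y$, let $z^\eta$ solve the hidden part of (2.1) with $y$ replaced by $\eta$. Gronwall's inequality gives
$$\|z^\eta-z^{\tilde\eta}\|_{C^1}\le C\|\eta-\tilde\eta\|_{L^1},\qquad \|z^\eta\|_{C^1}\le C(1+\|\eta\|_\infty+\Xi).\tag{3.1}$$
Here $\Xi$ is the sum of $|z(0)|$, $|\dot z(0)|$ and the supremum norm of the hidden Brownian motion. For almost every $(y_0,v_0)$, it has all exponential moments under $\mathbf E$.

Put $K^\eta(t)=\partial_yf(\eta(t),z^\eta(t))$ and $B(y,z,\dot z)=\frac12f(y,z)-\frac\mu2\,\dot z\cdot\nabla_zf(y,z)$. Define
$$S_0(\eta)=\frac\mu2\Big[f(\eta,z^\eta)\dot\eta\Big]_0^T+\int_0^TB(\eta,z^\eta,\dot z^\eta)\dot\eta\,dt-\frac14\int_0^Tf(\eta,z^\eta)^2dt,$$
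$$S(\eta)=S_0(\eta)-\frac\mu2\int_0^T\dot\eta^2K^\eta\,dt.$$
The function $K^\eta$ is bounded by the Lipschitz constant of $b$. Moreover,
$$S_0(\eta)\le C(1+\Xi),\tag{3.2}$$
where $C$ depends on $\eta$ only through bounds on $\|\eta\|_\infty$, $\|\dot\eta\|_{L^1}$ and $|\dot\eta(T)|$. These bounds justify dominated convergence below.

**Lemma 3.1.** *For almost every $(y_0,v_0)$, we have $\mathbf Ee^{S(\eta)}=\mathbf Ee^{S'(\eta)}$ for all $\eta\in\mathcal Y$.*

*Proof.* Take as reference the system in which $f$ is deleted from the equation for $y$. Given $(y_0,v_0)$, its path $y$ is independent of the hidden initial state and noise. The law $\mathbb P_0$ of this path is the same for both systems and has full support in $\mathcal Y$.

By Girsanov's theorem, the true system has density
$$\exp\Big(\frac12\int_0^Tf\,(\mu\,d\dot y+\dot y\,dt)-\frac14\int_0^Tf^2dt\Big)$$
with respect to the reference. Since $t\mapsto f(y(t),z(t))$ is $C^1$, integration by parts turns this into $e^{S(y)}$. Hence $\mathbf Ee^{S(\eta)}$ is the density of the observed path with respect to $\mathbb P_0$. The two densities agree almost everywhere, and they are continuous on $\mathcal Y$ by (3.1) and (3.2). ∎

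**Lemma 3.2.** *The joint law of the path $y$ and the random field $(c,t)\mapsto\partial_yf(c,z(t))$ on $\mathbb R\times[0,T]$ is the same for both systems.*

*Proof.* We first insert rapid oscillations. For $a\in C_c^\infty(0,T)$, let
$$\eta_N(t)=\eta(t)+N^{-1}a(t)\sin Nt.$$
Then $z^{\eta_N}\to z^\eta$ in $C^1$. The derivatives $\dot\eta_N$ are bounded, and $\dot\eta_N\to\dot\eta$ and $\dot\eta_N^2\to\dot\eta^2+a^2/2$ weakly. Lemma 3.1 therefore shows that
$$\mathbf E\Big[e^{S(\eta)}\exp\Big(-\frac\mu4\int_0^Ta^2K^\eta dt\Big)\Big]$$
is the same for both systems. The functions $a^2$ are dense among the nonnegative functions in $L^1$. By uniqueness of Laplace transforms, the distribution of the bounded continuous path $K^\eta$, weighted by $e^{S(\eta)}$, is the same for both systems. Since $S_0(\eta)-S(\eta)$ is a fixed functional of $K^\eta$, this also holds with the weight $e^{S_0(\eta)}$.

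The new weight has no term quadratic in $\dot\eta$, so we can now insert short large excursions. Choose distinct times $t_1,\dots,t_l\in(0,T)$, levels $c_1,\dots,c_l$, and $\beta\in C_c^\infty(-1,1)$ with $\beta(0)=1$. Let
$$\eta_\epsilon(t)=\eta(t)+\sum_j\big(c_j-\eta(t_j)\big)\,\beta\big((t-t_j)/\epsilon\big).$$
These paths have bounded total variation and tend to $\eta$ in $L^1$. Thus $z^{\eta_\epsilon}\to z^\eta$ in $C^1$.

In the integral of $B\dot\eta_\epsilon$ over the $j$th excursion, we may freeze the last two arguments of $B$ at $t_j$, with an error tending to zero. The frozen integral is
$$\int_{\eta(t_j-\epsilon)}^{\eta(t_j+\epsilon)}B\big(c,z^\eta(t_j),\dot z^\eta(t_j)\big)\,dc\longrightarrow0.$$
Hence $S_0(\eta_\epsilon)\to S_0(\eta)$, while $K^{\eta_\epsilon}(t_j)\to\partial_yf(c_j,z^\eta(t_j))$.

By (3.2), the joint distributions of these limits, weighted by $e^{S_0(\eta)}$, agree for the two systems. By continuity, the same holds for the whole field $\partial_yf(c,z^\eta(t))$. The difference $S(\eta)-S_0(\eta)$ is a functional of this field, so we can return to the weight $e^{S(\eta)}$. Integrating over $\mathbb P_0(d\eta)$ and over $(y_0,v_0)$ proves the lemma. ∎

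**Theorem 3.3.** *Let two systems (2.1) with the same mass $\mu>0$ and any hidden dimensions satisfy A1 and A2. If $y$ and $y'$ have the same law on $[0,T]$, then the systems can be coupled so that, almost surely,*
$$y(t)=y'(t),\qquad f(c,z(t))=f'(c,z'(t))\qquad\text{for all }c\in\mathbb R,\ t\le T.$$
*In particular, the law of $y$ determines the joint law of $y$ and the force process $f(y(t),z(t))$.*

*Proof.* By Lemma 3.2, there is a coupling with $y=y'$ and $\partial_yf(c,z(t))=\partial_yf'(c,z'(t))$ for all $c,t$. Then $f(c,z(t))-f'(c,z'(t))$ does not depend on $c$. By A2 it equals
$$\lim_{a\to\infty}\frac1a\int_0^a\big(f(c,0)-f'(c,0)\big)\,dc,$$
which is a deterministic constant. Equation (2.1) gives
$$\mathbb E\int_0^Tf(y,z)\,dt=\mathbb E\big[\mu\dot y+y\big]_0^T=\mathbb E\int_0^Tf'(y,z')\,dt,$$
so the constant is zero. ∎

## 4. Identifiability with zero mass

The term $\mu\int\dot\eta^2K^\eta dt$, on which Section 3 rests, is absent at zero mass. We use reversibility instead. Under A3, put
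$$\psi=e^{-V/2},\qquad Q=\frac{\Delta\psi}{\psi}=\frac14|\nabla V|^2-\frac12\Delta V,\qquad H=-\Delta+Q.$$
We need two classical results.

- A Schrödinger operator with smooth potential on Euclidean space that is bounded below on $C_c^\infty$ is essentially self-adjoint there [17]. In particular, this applies to $H\ge0$, and the transition semigroup of (2.2) is $\psi^{-1}e^{-tH}\psi$.
- For a Riemannian submersion from a flat space, the sectional curvature of the base is $\frac34|[X_1,X_2]^{\rm vertical}|^2$, where $X_1,X_2$ are orthonormal horizontal fields. This is O'Neill's formula [16].

**Lemma 4.1.** *Let $H=-\Delta+Q$ have a smooth positive solution $\psi\in L^2$ of $H\psi=0$.*

*(a) If $\phi\in L^2$ is locally Lipschitz and $H\phi=0$ on $\{\phi\ne0\}$, then $\phi$ is a multiple of $\psi$.*

*(b) If $Q=a(y,\zeta)+c(\xi)$, then $\psi=\psi_1(y,\zeta)\psi_2(\xi)$, where $\psi_1$ and $\psi_2$ are the ground states of $-\Delta+a$ and $-\Delta+c$, unique up to scaling. Consequently, if also $Q'=a(y,\zeta)+c'(\xi)$, then $V\simeq V'$.*

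*Proof.* (a) The function $h=\phi/\psi$ satisfies $\operatorname{div}(\psi^2\nabla h)=0$ where $h\neq0$. Testing with $\beta^2(h-\epsilon)_+$, for a cutoff $\beta$ and $\epsilon>0$, gives
$$\int\beta^2\psi^2|\nabla(h-\epsilon)_+|^2\le4\int\phi^2|\nabla\beta|^2.$$
Let $\beta\uparrow1$ with $\|\nabla\beta\|_\infty\to0$. Then $(h-\epsilon)_+$ is constant for every $\epsilon$. The same holds for $-h$, so $h$ is constant.

(b) Testing on products shows that both operators are bounded below, hence essentially self-adjoint. The closure of $H$ is their tensor sum. Its eigenspace at the bottom of the spectrum is the tensor product of their bottom eigenspaces, and it is one dimensional by (a). ∎

For the rest of this section, $V$ and $V'$ satisfy A3 with $m=3$, and the sequences $(y(k\tau))_{k\ge0}$ from (2.2) have the same law. Let $\mathcal R\subset L^2(\mathbb R^4)$ be the closed span of the vectors
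$$g_0(y)e^{-\tau H}g_1(y)\cdots e^{-\tau H}g_l(y)\psi,\tag{4.1}$$
where the $g_i$ are arbitrary bounded Borel functions.

**Lemma 4.2.** *There is a partial isometry $J$ from $\mathcal R$ onto $\mathcal R'$, vanishing on $\mathcal R^\perp$, whose distribution kernel is $\delta(y-y')k(z,z')$. Here $k$ is the kernel of a nonzero bounded operator on $L^2(\mathbb R^3)$, and for every $y$,*
$$P_yk=0,\qquad P_y=\Delta_z-\Delta_{z'}-Q(y,z)+Q'(y,z').\tag{4.2}$$

*Proof.* The inner product of two vectors (4.1) is the expectation of a product of functions of the sampled sequence. Sending each vector to its primed version therefore defines an isometry $J$ of $\mathcal R$ onto $\mathcal R'$. These spaces reduce the self-adjoint operators appearing in (4.1). After extension by zero, $Jg(y)=g(y)J$ and $Je^{-\tau H}=e^{-\tau H'}J$. The spectral theorem gives $JH\subset H'J$.

Thus the kernel of $J$ is annihilated by $y-y'$ and by $H_x-H'_{x'}$. Taking their commutator shows that it is also annihilated by $\partial_y+\partial_{y'}$. This gives the stated form and (4.2). Testing $J$ on product functions shows that $k$ defines a bounded operator, and $k\ne0$ because $J\psi=\psi'$. ∎

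We study (4.2) near a point $p=(z_0,z_0')$ of $\operatorname{supp}k$.

**Definition 4.3.** A pair $(g,g')$ of analytic functions, defined near $z_0$ and $z_0'$, is *matched* if $(g(z)-g'(z'))k=0$ near $p$. A pair $(X,X')$ of analytic vector fields is *matched* if $(D_X+D_{X'})k=0$ near $p$, where $D_X=X+\frac12\operatorname{div}X$.

**Lemma 4.4.**

*(a) Given closed null sets $N,N'$, every neighbourhood of $p$ contains a point $(z,z')\in\operatorname{supp}k$ with $z\notin N$ and $z'\notin N'$. In particular, if one function in a matched pair vanishes identically, so does the other.*

*(b) The pair $(\partial_yQ(y,\cdot),\partial_yQ'(y,\cdot))$ is matched for every $y$.*

*(c) Matching is preserved by taking analytic functions of matched functions, and by the operations $\nabla g$, $Xg$, $gX$ and $[X_1,X_2]$.*

*(d) If $(X,X')$ is a matched pair of Killing fields, then $(XQ(y,\cdot),X'Q'(y,\cdot))$ is matched.*

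*Proof.* If (a) failed on a product of balls, then $k$ would vanish on products of test functions supported in these balls away from $N$ and $N'$. Such functions are dense in $L^2$ of the balls. Boundedness would give $k=0$ near $p$, a contradiction. For the last assertion, matched functions have equal values on $\operatorname{supp}k$, and a nonzero analytic function has a null zero set.

Part (b) follows by differentiating (4.2) in $y$. For (c), the differential operators that annihilate $k$ near $p$ form a left ideal. If $g=(g_i)$ is a list of matched functions, then $\Phi(g)-\Phi(g')$ is a smooth linear combination of the $g_i-g_i'$. With $D=D_X+D_{X'}$, the other assertions follow from
$$[P_y,g-g']=2(D_{\nabla g}+D_{\nabla g'}),\qquad [D,g-g']=Xg-X'g',$$
$$D_{gX}+D_{g'X'}=gD-D_{X'}\circ(g-g')+\tfrac12(Xg-X'g'),\qquad [D_{X_1},D_{X_2}]=D_{[X_1,X_2]}.$$
For (d), Killing fields are divergence free and commute with the Laplacian, so $[P_y,D]=XQ-X'Q'$. ∎

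**Definition 4.5.** A *frame of rank $r$* at $p$ is a list of matched pairs $(g_i,g_i')_{i\le r}$ such that the $\nabla g_i(z_0)$ are independent and $\nabla g_i\cdot\nabla g_j=G_{ij}(g)$ for analytic functions $G_{ij}$. A function of $g=(g_1,\dots,g_r)$, or of $g'$, is called *basic*.

If $(h,h')$ is matched and $h=\bar h(g)$, then $h'=\bar h(g')$ by Lemma 4.4, and conversely. In particular, $\nabla g_i'\cdot\nabla g_j'=G_{ij}(g')$. Thus $g$ and $g'$ are Riemannian submersions onto the same local base, with metric $G^{-1}$.

Choose $p$ and a list of matched pairs with the largest possible number of independent gradients at $p$. For any further matched pair $(h,h')$, the Gram determinant of the gradients of $(g,h)$ vanishes on $\operatorname{supp}k$ near $p$. By Lemma 4.4(a) it vanishes identically, so $h$ is basic. The list is therefore a frame, which we call *maximal*. It remains maximal at nearby points of $\operatorname{supp}k$.

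We call a frame *standard* if the base has Euclidean coordinates $u\in\mathbb R^r$ and each of the two submersions, up to rigid motions of $\mathbb R^3$ and $\mathbb R^r$, is one of
$$(s,\xi)\mapsto s,\qquad\text{or}\qquad(s,w,\xi)\mapsto(s,|w|),\quad w\in\mathbb R^\nu,\ \nu\in\{2,3\}.$$
The variables $s$ or $\xi$ may be absent. In the second case, $\rho=|w|$ is an affine function of $u$ with unit gradient. In the first case, we put $\nu=1$ and $\rho\equiv1$. The two sides need not be of the same type.

**Lemma 4.6.** *For a standard frame, the pairs $(\partial_{u_i}Q(y,\cdot),\partial_{u_i}Q'(y,\cdot))$ are matched, where $\partial_{u_i}$ denotes differentiation along $\nabla u_i$. If these functions and $\partial_yQ(y,\cdot)$ are basic for all $y$, then $V\simeq V'$.*

*Proof.* Use $\theta=(w/|w|,\xi)$, or $\theta=\xi$, as coordinates on the fibres, and write $z=Z(u,\theta)$. The map $Z$ is affine in $u$, so it extends to all $u\in\mathbb R^r$. We have
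$$\rho^{(\nu-1)/2}\,\Delta_z\,\rho^{-(\nu-1)/2}=\Delta_u+\rho^{-2}\Lambda+\Delta_\xi,\qquad\Lambda=\Delta_{S^{\nu-1}}-\tfrac14(\nu-1)(\nu-3),$$
with $\Lambda=0$ if $\nu=1$.

The distribution $\rho^{(\nu-1)/2}\rho'^{(\nu'-1)/2}k$ is annihilated by $u_i-u_i'$ and by $\partial_{u_i}+\partial_{u_i'}$. Near $p$ it therefore equals $\delta(u-u')\kappa(\theta,\theta')$, with $\kappa\ne0$. Equation (4.2) becomes
$$\big(\rho(u)^{-2}\Lambda-\rho'(u)^{-2}\Lambda'\big)\kappa=\big(\Delta_{\xi'}-\Delta_\xi+Q(y,Z(u,\theta))-Q'(y,Z'(u,\theta'))\big)\kappa.\tag{4.3}$$

Pair this with a test function of $(\theta,\theta')$. The right side extends analytically to all $u\in\mathbb R^r$. The left side is $\alpha\rho^{-2}-\alpha'\rho'^{-2}$ for constants $\alpha,\alpha'$, with a term absent if the corresponding $\nu$ is $1$. Such a function either has a pole on a hyperplane or vanishes identically. Hence both sides of (4.3) vanish. Differentiating the right side in $u_i$ proves the first assertion.

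Under the further hypothesis, analytic continuation gives
$$Q(y,Z(u,\theta))=a(y,u)+c(\theta),\qquad Q'(y,Z'(u,\theta'))=a(y,u)+c'(\theta'),$$
with the same function $a$. If $\nu>1$, setting $\rho=0$ shows that $c$ depends only on $\xi$, and replacing $w$ by $-w$ shows that $a$ is even in $\rho$. The same applies on the primed side.

By Lemma 4.1, $\psi=\psi_1\psi_2$, where $\psi_1$ is radial in $w$ and $(-\Delta_\xi+c)\psi_2=\lambda\psi_2$. If $\xi$ is absent, then $\lambda$ is the constant $c$. Every vector (4.1) is radial in $w$ and has the factor $\psi_2(\xi)$. Since $J$ vanishes on $\mathcal R^\perp$ and has range $\mathcal R'$, we get
$$\Delta_{S^{\nu-1}}\kappa=0,\qquad(-\Delta_\xi+c)\kappa=\lambda\kappa,$$
together with the primed versions. The vanishing of the two sides of (4.3) now yields
$$\lambda=\lambda',\qquad(\nu-1)(\nu-3)\rho^{-2}=(\nu'-1)(\nu'-3)\rho'^{-2}.\tag{4.4}$$
We absorb $\lambda$ into $a$, so that $\lambda=\lambda'=0$.

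If $\nu=\nu'=1$, Lemma 4.1(b) gives $V\simeq V'$. If one of $\nu,\nu'$ is $2$, then (4.4) gives $\nu=\nu'=2$ and $\rho=\rho'$. After a rigid motion also $s=s'$, and Lemma 4.1(b) applies again.

By symmetry, it remains to treat $\nu=3$ and $\nu'\in\{1,3\}$. Then $r=1$, and we take $u=\rho$, so that $a$ is even in $u$. Fix a unit vector $e\in\mathbb R^3$. The function $u\,\psi(y,ue)$ is an odd $L^2$ solution of
$$(-\partial_y^2-\partial_u^2+a)\phi=0\quad\text{on }\mathbb R^2.\tag{4.5}$$
If $\nu'=1$, then $\psi_1'$ is a positive $L^2$ solution of (4.5). This contradicts Lemma 4.1(a).

If $\nu'=3$, then $\rho'=\pm(u-u_1)$, and $\phi(y,u)=(u-u_1)\psi'(y,(u-u_1)e)$ is an $L^2$ solution of (4.5). Suppose that $u_1\neq0$. Reflecting $\phi$ if necessary, we may assume that $u_1>0$. Then
$$|z|^{-1}\phi(y,|z|)\,\mathbf 1_{\{|z|>u_1\}}$$
satisfies the hypotheses of Lemma 4.1(a) for $H$, but is not a multiple of $\psi$. Hence $u_1=0$, so $Q=Q'$ and $V\simeq V'$. ∎

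**Lemma 4.7.** *Let a frame of rank $r\in\{1,2\}$ have a flat base. Suppose that on each side there are $r$ basic functions that extend analytically to $\mathbb R^3$ and have independent gradients somewhere. Then the frame is standard.*

*Proof.* We treat one side. Take Euclidean coordinates $u$ on the base with $u(z_0)=0$. The fields $n_i=\nabla u_i$ are orthonormal, and they commute by O'Neill's formula. Since $\nabla_{n_i}n_j+\nabla_{n_j}n_i=\nabla(n_i\cdot n_j)=0$, we have $\nabla_{n_i}n_j=0$.

Let $\Sigma$ be a small connected piece of $\{u=0\}$, and let $h_1,\dots,h_r$ be the given functions. For $\theta\in\Sigma$,
$$\nabla h_j\Big(\theta+\sum_iu_in_i(\theta)\Big)=\sum_i\partial_i\bar h_j(u)\,n_i(\theta),\tag{4.6}$$
where $\bar h_j(u)=h_j(z_0+\sum_iu_in_i(z_0))$. This holds for small $u$, hence for all $u\in\mathbb R^r$. The analytic function $d(u)=\det(\partial_i\bar h_j(u))$ is not identically zero.

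The symmetric matrices $\nabla n_i$ annihilate the normal space of $\Sigma$. Let $e$ be a principal direction of $\Sigma$ if $r=1$, or its unit tangent if $r=2$. Then $\nabla_en_i=-\alpha_ie$ for some $\alpha\in\mathbb R^r$. Differentiating (4.6) along $e$ gives
$$(1-\alpha\cdot u)\,\nabla^2h_j\,e=-\big(\alpha\cdot\nabla\bar h_j(u)\big)e.$$
Thus, if $\alpha\ne0$, the function $d$ vanishes on the hyperplane $\alpha\cdot u=1$.

The zero set of $d$ contains only countably many hyperplanes. By continuity, the curvatures $\alpha$ are constant on $\Sigma$. If $r=1$, then $\Sigma$ has constant principal curvatures, so it lies in a plane, a circular cylinder or a sphere. If $r=2$, it lies in a line or a circle. In each case the fibres parallel to $\Sigma$ are those of a standard submersion. ∎

**Lemma 4.8.** *A maximal frame of rank two has a flat base.*

*Proof.* Otherwise, Lemma 4.4(a) lets us move $p$ to a point where the curvature of the base is nonzero. Let $E$ be the unit tangent field of the fibres, and let $N=\nabla_EE$. Since the submersion is Riemannian, $\langle\nabla_XE,X\rangle=0$ for $X\perp E$. Therefore
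$$\nabla_XE=\omega\,E\times X\quad(X\perp E),\qquad \sigma_{ij}:=\partial_iE_j+\partial_jE_i=E_iN_j+E_jN_i,$$
for a scalar function $\omega$. By O'Neill's formula the base curvature is $3\omega^2$, so $\omega$ is basic and nonzero.

Let $X\perp E$ be a unit vector at some point. The straight line in direction $X$ stays horizontal, so $X\omega=\langle\nabla^2E(X,X),E\times X\rangle$. Contracting the identity
$$2\partial_i\partial_jE_l=\partial_i\sigma_{jl}+\partial_j\sigma_{il}-\partial_l\sigma_{ij}$$
with $X$, $X$ and $E\times X$ gives $X\omega=2\omega\,N\cdot X$. Hence $\nabla\log|\omega|=2N$, and $L=|\omega|^{-1/2}E$ is a Killing field. Since $L\cdot\operatorname{curl}L=\pm2$, its flow $\Phi_t$ is a screw motion of nonzero pitch. The same construction gives $L'$.

By Lemma 4.4(c), the vertical parts of $[\nabla g_1,\nabla g_2]$ and $[\nabla g_1',\nabla g_2']$ are matched. Both have the basic length $2|\omega|\sqrt{\det G}$. So $(L,L')$ is matched, for a suitable sign of $L'$.

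By Lemma 4.4(d) and maximality, $LQ(y,\cdot)$ is basic. Thus $L^2Q=0$ locally, hence everywhere, and $Q(y,\Phi_tz)=Q+tLQ$. It follows that $H+tLQ\ge0$ on test functions for every real $t$, which forces $LQ=0$. By Lemma 4.1(a), $\psi$ is invariant under the screw motion. This contradicts $\psi\in L^2$. ∎

**Theorem 4.9.** *Let $V$ and $V'$ satisfy A3 with at most three hidden coordinates each, and fix $\tau>0$. The sequences $(y(k\tau))_{k\ge0}$ from (2.2) have the same law if and only if $V\simeq V'$.*

*Proof.* Suppose that the laws agree. Adding decoupled Gaussian coordinates does not change the coupled parts, so we may assume $m=m'=3$. Take a maximal frame, of rank $r$.

If every $\partial_yQ(y,\cdot)$ is constant, then Lemma 4.4 gives $Q=a(y)+c(z)$ and $Q'=a(y)+c'(z)$, and Lemma 4.1(b) applies. Otherwise, some pair $(h,h')=(\partial_yQ(y,\cdot),\partial_yQ'(y,\cdot))$ is nonconstant, matched and analytic on $\mathbb R^3$. Then $r\ge1$. Since all matched functions are basic, Lemma 4.6 finishes the proof once the maximal frame is standard.

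If $r=3$, both submersions are local isometries, so the frame is standard. If $r=1$, it is standard by Lemma 4.7, applied with $h$ and $h'$.

Let $r=2$. The base is flat by Lemma 4.8. If $h$ and $|\nabla h|^2$ have independent gradients somewhere, then so do $h'$ and $|\nabla h'|^2$, because the Gram determinants are matched. Lemma 4.7 then applies.

In the remaining case, move $p$ slightly so that $\nabla h(z_0)\ne0$. Now $(h,h')$ is itself a frame of rank one, and it is standard by Lemma 4.7. Apply Lemma 4.6 to this smaller frame. Either $V\simeq V'$, or for some $y$ one of the matched pairs
$$(\partial_yQ,\partial_yQ'),\qquad(\partial_uQ,\partial_uQ')$$
is not basic for it. The function $\partial_yQ$ is globally analytic. So is $\rho\,\partial_uQ$, which equals $\pm\partial_sQ$ or $\pm w\cdot\nabla_wQ$. Both are basic for the maximal frame, and the same holds on the primed side. We thus have two independent global basic functions on each side, and Lemma 4.7 makes the maximal frame standard.

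The converse was noted after Definition 2.1. ∎

## 5. Consistency

Define the limiting objective function
$$F(\vartheta)=\sum_j2^{-j}\big(M_j(\vartheta^0)-M_j(\vartheta)\big)^2.$$
As in [12], we deduce convergence of minimizers from convergence of objective functions.

**Lemma 5.1.** *Under A4, the functions $F_n^\mu$ and $F$ are continuous, and $\mathbb E\sup_\Theta|F_n^\mu-F|\to0$ as $(\mu,n)\to(0,\infty)$.*

*Proof.* By Scheffé's lemma, the initial law is continuous in $\vartheta$ in total variation. The solution of (2.2) depends continuously on the drift, by Gronwall's inequality and localization. Hence each $M_j$ is continuous, and so are $F_n^\mu$ and $F$. Since
$$\sup_\Theta|F_n^\mu-F|\le4\sum_j2^{-j}|\widehat M_j-M_j(\vartheta^0)|,$$
it suffices to treat one $j$.

Drive (2.1) and (2.2) by the same noise from the same position $x_0$, with $\dot x^\mu(0)=\mu^{-1/2}v$ and $v$ standard normal. Then
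$$x^\mu(t)=x_0+\sqrt\mu\,v\,(1-e^{-t/\mu})+\int_0^t(1-e^{-(t-s)/\mu})\,b(x^\mu(s))\,ds+\frac{\sqrt2}\mu\int_0^te^{-(t-s)/\mu}W_s\,ds.$$
The last term tends to $\sqrt2W_t$ locally uniformly. Apply Gronwall's inequality until $|x^\mu-x|$ reaches $1$. As in [15], this gives $x^\mu\to x$ almost surely, uniformly on bounded intervals.

Let $A_N^\mu$ be the average of $N$ consecutive summands of $\widehat M_j$. Cutting the sum into blocks and using stationarity gives
$$\mathbb E|\widehat M_j-M_j(\vartheta^0)|\le\mathbb E|A_N^\mu-M_j(\vartheta^0)|+\frac{2(N+l_j)}n.$$
For fixed $N$, the right side tends to $\mathbb E|A_N^0-M_j(\vartheta^0)|$, where $A_N^0$ is computed from (2.2). The sampled chain of (2.2) is ergodic, because $1$ is a simple eigenvalue of $e^{-\tau H}$ by Lemma 4.1(a). Letting $N\to\infty$ completes the proof. ∎

**Theorem 5.2.** *Assume A4 and $m\le3$, and let $\Theta_0=\{\vartheta:V_\vartheta\simeq V_{\vartheta^0}\}$. Then*
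$$\operatorname{dist}(\vartheta_n^\mu,\Theta_0)\to0\quad\text{in probability as }(\mu,n)\to(0,\infty).$$
*In particular, $\vartheta_n^\mu\to\vartheta^0$ in probability if no other potential in the family is equivalent to $V_{\vartheta^0}$.*

*Proof.* The numbers $M_j(\vartheta)$ determine the law of the sampled sequence. By Theorem 4.9, the zero set of $F$ is exactly $\Theta_0$. By compactness, $F$ is bounded away from zero outside each neighbourhood of $\Theta_0$. Finally, $F(\vartheta_n^\mu)\le2\sup_\Theta|F_n^\mu-F|$, and Lemma 5.1 applies. ∎

In the language of [7], this is the uniform case of $\Gamma$-convergence on a compact space.

## 6. An example

We now show that Theorem 4.9 fails for $m=4$, and that Theorem 3.3 fails for $\mu=0$. Write $z=(s,w)\in\mathbb R\times\mathbb R^3$, with $s=R\cos\varphi$, $|w|=R\sin\varphi$ and $\varphi\in[0,\pi]$. For $\delta>0$, put
$$p(z)=s^4-6s^2|w|^2+|w|^4=R^4\cos4\varphi,\qquad q(x)=y^2p(z)e^{-\delta|x|^2}.$$
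For $0<\epsilon\le1$, let $\psi_\pm$ be the positive normalized ground states of
$$H_\pm=-\Delta+\tfrac14|x|^2\pm\epsilon q\quad\text{on }\mathbb R^5.$$
Define $V_\pm=-2\log\psi_\pm=\frac12|x|^2+U_\pm$.

**Lemma 6.1.** *Every derivative of $U_\pm$ of order $l\ge1$ is bounded by $C_{l,\delta}\,\epsilon$. The stationary systems with potentials $V_\pm$ satisfy A1, A2 and A3.*

*Proof.* Let $dO_t=-O_t\,dt+\sqrt2\,dW_t$ with $O_0=0$, and put
$$I_T(x)=\int_0^Tq(e^{-t}x+O_t)\,dt,\qquad U_T=-2\log\mathbb Ee^{\mp\epsilon I_T}.$$
For $|\alpha|\ge1$ we have $|\partial^\alpha I_T|\le\|\partial^\alpha q\|_\infty$. Each derivative of $U_T$ is a polynomial, without constant term, in weighted averages of products of the $\epsilon\,\partial^\alpha I_T$. It is therefore $O(\epsilon)$, uniformly in $x$ and $T$.

By the Feynman–Kac formula, $e^{-|x|^2/4-U_T/2}$ is proportional to $e^{-TH_\pm}e^{-|x|^2/4}$. After normalization, it converges in $L^2$ to $\psi_\pm$. The Arzelà–Ascoli theorem transfers the bounds to $U_\pm$.

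Thus the forces are Lipschitz, the Gibbs laws have Gaussian tails, and $\nabla_zV_\pm$ is bounded in $y$, locally uniformly in $z$. Analyticity follows from elliptic regularity. ∎

**Theorem 6.2.** *For sufficiently small $\delta$, and then sufficiently small $\epsilon$, the stationary systems with potentials $V_\pm$ have the following properties.*

*(a) Under (2.2), the processes $(y(t))_{t\ge0}$ have the same law.*

*(b) The forces $f_\pm=-\partial_yV_\pm$ satisfy*
$$\mathbb E_+\big[y(f_++y)^3\big]>0>\mathbb E_-\big[y(f_-+y)^3\big].$$
*In particular, $V_+\not\simeq V_-$.*

*(c) Under (2.1), the laws of $(y^\mu(t))_{t\le T}$ differ for every $\mu>0$ and every $T>0$.*

*Such pairs exist for every $m\ge4$.*

*Proof.* (a) Let $\mathcal S\subset L^2(\mathbb R^5)$ consist of the functions of $(y,|s|,|w|)$. It reduces $H_\pm$ and contains $\psi_\pm$. Its elements have orthogonal expansions
$$\sum_{l=1,3,5,\dots}a_l(y,R)\chi_l(\varphi),\qquad\chi_l=\frac{\sin l\varphi}{\sin\varphi},$$
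where $\chi_l$ is the zonal spherical harmonic of degree $l-1$ on $S^3$.

Define a unitary operator $J$ on $\mathcal S$ by multiplying the $l$th term by
$$e_l=\begin{cases}1,&l\equiv\pm1\pmod8,\\-1,&l\equiv\pm3\pmod8.\end{cases}$$
It commutes with $\Delta$ and with functions of $(y,R)$. We have
$$2\cos4\varphi\,\chi_l=\chi_{l+4}+\chi_{l-4},\qquad\chi_{-l}=-\chi_l,\qquad e_{-l}=e_l,\qquad e_{l\pm4}=-e_l.$$
Hence $J$ anticommutes with $\cos4\varphi$, and $JH_+=H_-J$ on $\mathcal S$. The two operators therefore have the same ground energy $\lambda$, and $J\psi_+$ equals $\psi_-$ up to sign. Consequently, the numbers
$$\big\langle\psi_\pm,\ g_0(y)e^{-t_1(H_\pm-\lambda)}g_1(y)\cdots e^{-t_j(H_\pm-\lambda)}g_j(y)\psi_\pm\big\rangle$$
agree for all bounded $g_i$ and all $t_i\ge0$. These give the finite dimensional distributions of $y$.

(b) Let $A=-\Delta+x\cdot\nabla$. The ground state equation reads
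$$AU_\pm+\tfrac12|\nabla U_\pm|^2=\pm2\epsilon q+\text{const}.$$
The resolvent $(A+1)^{-1}$ is a contraction on every $L^j$, $1\le j\le\infty$, of the standard Gaussian law. Differentiating in $y$ and using Lemma 6.1, we obtain, uniformly in $x$,
$$f_\pm+y=-\partial_yU_\pm=\mp\epsilon g_\delta+O(\epsilon^2),\qquad g_\delta=2(A+1)^{-1}\partial_yq.$$
Let $\mathbb E_0$ denote the standard Gaussian expectation. Since $|U_\pm(x)-U_\pm(0)|\le C\epsilon|x|$, it follows that
$$\lim_{\epsilon\to0}\epsilon^{-3}\,\mathbb E_\pm\big[y(f_\pm+y)^3\big]=\mp\mathbb E_0[yg_\delta^3].\tag{6.1}$$

The polynomial $R^2\chi_3=3s^2-|w|^2$ is harmonic, and $\Delta p=-8R^2\chi_3$. Hence $(A+2)(p-2R^2\chi_3)=6p$. As $\delta\to0$, we have $\partial_yq\to2yp$ in Gaussian $L^4$, and so
$$g_\delta\to g_0=\tfrac23\,y\,\big(R^4\cos4\varphi-2R^2\chi_3\big)\quad\text{in Gaussian }L^4.$$

The angle $\varphi$ has density $\frac2\pi\sin^2\varphi$ and is independent of $(y,R)$. We have
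$$\chi_3=1+2\cos2\varphi,\qquad2\chi_3\sin^2\varphi=\cos2\varphi-\cos4\varphi,\qquad2\chi_3^2\sin^2\varphi=1-\cos6\varphi.$$
Thus $\cos^34\varphi$, $\chi_3\cos^24\varphi$ and $\chi_3^2\cos4\varphi$ have mean zero, while $\chi_3^3$ has mean one. Since $\mathbb E_0y^4=3$ and $\mathbb E_0R^6=192$,
$$\mathbb E_0[yg_0^3]=\frac8{27}\cdot3\cdot(-8)\cdot192<0.$$
Now choose $\delta$ small, and then $\epsilon$ small in (6.1).

(c) At every mass, the position has density $e^{-V_\pm}$. By (b), the joint laws of $y$ and the force differ. By Lemma 6.1 and Theorem 3.3, the laws of the observed paths differ.

For $m>4$, add decoupled Gaussian coordinates. ∎

For this pair, the objective function (2.3) takes the same value at both potentials, whatever the data. So does every objective function that depends on the potential only through the law of $y$ under (2.2). The continuously observed Newton equation distinguishes them at every positive mass.

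## References

1. S. Albeverio, C. Marinelli, On the reconstruction of the drift of a diffusion from transition probabilities which are partially observed in space, arXiv:math/0411008.
2. O. J. Assaad, Reconstruction of heat geometry from a scalar process, arXiv:2609.27967.
3. A. P. Browning, M. J. Chappell, H. Rahkooy, T. E. Loman, R. E. Baker, Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models, arXiv:2503.19241.
4. R. W. Brockett, Nonlinear systems and nonlinear estimation theory, in *Stochastic Systems: The Mathematics of Filtering and Identification and Applications*, Reidel, 1981.
5. D. Burgarth, K. Yuasa, Quantum system identification, *Phys. Rev. Lett.* 108 (2012), 080502.
6. J. M. C. Clark, The design of robust approximations to the stochastic differential equations of nonlinear filtering, in *Communication Systems and Random Process Theory*, Sijthoff and Noordhoff, 1978.
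7. G. Dal Maso, *An Introduction to $\Gamma$-Convergence*, Birkhäuser, 1993.
8. M. Freidlin, Some remarks on the Smoluchowski–Kramers approximation, *J. Stat. Phys.* 117 (2004), 617–634.
9. C. Garcia, L. Perea Durán, A. Venezia, A. Conradie, From the stochastic embedding sufficiency theorem to a superspace diffusion framework, arXiv:2603.20423.
10. C. Gordon, D. Webb, S. Wolpert, One cannot hear the shape of a drum, *Bull. Amer. Math. Soc.* 27 (1992), 134–138.
11. D. Gromoll, K. Grove, One-dimensional metric foliations in constant curvature spaces, in *Differential Geometry and Complex Analysis*, Springer, 1985.
12. Z. He, J. Duan, X. Cheng, A parameter estimator based on Smoluchowski–Kramers approximation, arXiv:1809.10394.
13. P. L. Kapitza, Dynamic stability of a pendulum with an oscillating point of suspension, *Zh. Eksp. Teor. Fiz.* 21 (1951), 588–597.
14. M. Levitin, L. Parnovski, I. Polterovich, Isospectral domains with mixed boundary conditions, *J. Phys. A* 39 (2006), 2073–2082.
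15. E. Nelson, *Dynamical Theories of Brownian Motion*, Princeton University Press, 1967.
16. B. O'Neill, The fundamental equations of a submersion, *Michigan Math. J.* 13 (1966), 459–469.
17. M. Shubin, Essential self-adjointness for semi-bounded magnetic Schrödinger operators on non-compact manifolds, *J. Funct. Anal.* 186 (2001), 92–116.
18. F. Takens, Detecting strange attractors in turbulence, *Lecture Notes in Math.* 898, Springer, 1981, 366–381.
19. G. Volpe, L. Helden, T. Brettschneider, J. Wehr, C. Bechinger, Influence of noise on force measurements, *Phys. Rev. Lett.* 104 (2010), 170602.
20. Q.-M. Wang, Isoparametric functions on Riemannian manifolds I, *Math. Ann.* 277 (1987), 639–646.
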